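# Sharp Cardinality Bounds for the Gray-Wyner Rate-Distortion-Perception Region on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many values the auxiliary variable needs, in the worst case, in the lossy Gray-Wyner problem with per-symbol perception constraints. Let the two sources have $a$ and $b$ letters and be reproduced on the same alphabets. For all $a,b\ge110$, the answer is exactly $ab+a+b+2$ for the rate region and exactly $ab+a+b$ for weighted sum rates. Hence the bound $ab+2$ in the region of Yang, Zhang, Yuan and Zhou is too small, even after taking the closed convex hull. The examples have full support and apply at all sufficiently small perception levels, for a class of convex perception measures that includes total variation and relative entropy. Without perception constraints, and for the same alphabet sizes, the exact answers are $ab+4$ and $ab+2$. The examples are obtained by an existence argument.

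## I. Introduction

Shannon's rate-distortion theory [1] judges a reconstruction by its average distortion. Blau and Michaeli [2] added a perception constraint, which keeps the law of the reconstruction near that of the source. Coding theorems for the resulting rate-distortion-perception (RDP) function were proved by Theis and Wagner [3] and by Chen *et al.* [4].

In the network of Gray and Wyner [5], two correlated sources are described by one common and two private messages. Yang *et al.* [6] recently gave its RDP region as a union over an auxiliary variable $W$, which represents the common message. Their statement allows $W$ at most $|\mathcal X||\mathcal Y|+2$ values. The same bound appears in the description of the classical lossy region by Zhou, Tan and Motani [7, Theorem 1]. Such a bound is what makes the region a finite-dimensional optimization problem.

Upper bounds on auxiliary alphabets follow routinely from the support lemma [8, Appendix C], but matching lower bounds are scarce. The closest result we know is due to Benger, Asoodeh and Chen [9]. They used Hamming channels to show that the Witsenhausen-Wyner bound $|\mathcal X|+1$ [10] for the information bottleneck is tight when $|\mathcal X|\ge3$. They also stressed that a region can need more letters than its Lagrangian does. Tang and Chen [11] studied the bottleneck question for binary sources.

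However, we know of no matching lower bound for the lossy Gray-Wyner problem. In this paper, we prove one for all alphabets with at least 110 letters. It shows that the bound in [6] must be raised, and that the raised bound cannot be lowered by a single letter. In the worst case, the two perception constraints cost exactly $|\mathcal X|+|\mathcal Y|-2$ additional letters.

The difficulty is to make more than $|\mathcal X||\mathcal Y|$ conditional distributions tie exactly for the optimum while keeping their statistics linearly independent. We use a dual formulation in the manner of Blahut [12] and Witsenhausen [13]. We produce the ties from a quadratic program that encodes a combinatorial choice, an idea going back to Motzkin and Straus [14]. The main new step adds fourteen rare letters to each source. Because a certain Lagrange multiplier is irrational, these letters can be treated as if they perturbed each optimizer separately.

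## II. Problem Formulation and Definitions

### Notation

Logarithms are natural, and "analytic" means real analytic. We write $\mathcal P(\mathcal X)$ for the probability simplex on $\mathcal X$, $e_x$ for a point mass, $\mathbf 1$ for the all-ones vector, and $[n]$ for $\{1,\dots,n\}$. Row $x$ of a matrix $A$ is $A_x$, so $A_xr$ is a scalar. Throughout,
$$a=|\mathcal X|,\qquad b=|\mathcal Y|,\qquad N=ab+a+b+2,\qquad \Pi=\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y).$$
We fix one letter in each alphabet and call it $0$.

### A. Problem Formulation

An encoder observes $(X^n,Y^n)$, drawn i.i.d. from $P_{XY}$, and sends three messages at rates $R_0,R_1,R_2$. The first decoder forms $\hat X^n\in\mathcal X^n$ from messages 0 and 1. The second forms $\hat Y^n\in\mathcal Y^n$ from messages 0 and 2.

The expected average distortions under $\Delta_1,\Delta_2$ must not exceed $\mathbf D=(D_1,D_2)$. At every time $t$, we also require $d_1(P_X,P_{\hat X_t})\le P_1$ and $d_2(P_Y,P_{\hat Y_t})\le P_2$. Put $\mathbf P=(P_1,P_2)$, and write $\mathbf P=\infty$ when these two constraints are absent. The closure of the set of asymptotically achievable rate triples is $\mathcal R(\mathbf D,\mathbf P)$.

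### B. Definitions

**Definition 1.** A *test distribution* is a law $P_{XY}Q_{W|XY}Q_{\hat X|XW}Q_{\hat Y|YW}$, with $\mathcal W$ finite, such that
$$\mathsf E\Delta_1(X,\hat X)\le D_1,\quad \mathsf E\Delta_2(Y,\hat Y)\le D_2,\quad d_1(P_X,Q_{\hat X})\le P_1,\quad d_2(P_Y,Q_{\hat Y})\le P_2 .$$
The region $\mathcal R_m(\mathbf D,\mathbf P)$ consists of all $R=(R_0,R_1,R_2)$ satisfying
$$R_0\ge I(X,Y;W),\qquad R_1\ge I(X;\hat X|W),\qquad R_2\ge I(Y;\hat Y|W)$$
for some test distribution with $|\mathcal W|\le m$. Let $\mathcal R_\infty=\bigcup_m\mathcal R_m$. For $\lambda\in[0,\infty)^3$, the weighted sum rate is
$$S_m(\lambda,\mathbf D,\mathbf P)=\inf\{\lambda\cdot R:R\in\mathcal R_m(\mathbf D,\mathbf P)\}.$$

In this notation, [6, Theorem 1] states that $\mathcal R=\mathcal R_{ab+2}$ at positive levels, when the conditional RDP functions are finite and each $d_i$ is convex in its second argument. The proof there does not address the size of $\mathcal W$. Its coding scheme accepts any finite $\mathcal W$. Its converse, with the shared seed included in $W$, yields an alphabet that grows with $n$. What that argument gives is therefore
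$$\mathcal R=\operatorname{cl}\mathcal R_\infty.\tag{1}$$
We use (1) only to interpret our theorems, not to prove them.

## III. Main Results

### A. Preliminaries

**Assumption 1.** The distortion measures are finite and nonnegative, and each source letter has a reproduction of zero distortion.

We call a distortion measure *faithful* if it vanishes exactly on the diagonal. For faithful measures, $(\hat X,\hat Y)=(X,Y)$ meets every constraint, so the finiteness assumption of [6] holds at all levels.

**Assumption 2.** Each $d_i(P,Q)\in[0,\infty]$ is convex in $Q$, vanishes exactly when $P=Q$, and is finite when $P$ and $Q$ have full support.

This covers all perception measures allowed in [6], as well as relative entropy in either direction.

### B. Results and Discussions

The first theorem is a standard support-lemma count.

**Theorem 1.** For all finite alphabets, $\mathcal R_\infty=\mathcal R_N$ and $S_\infty=S_{N-2}$. If $\mathbf P=\infty$, then $\mathcal R_\infty=\mathcal R_{ab+4}$ and $S_\infty=S_{ab+2}$.

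Our main result is that none of these four numbers can be reduced.

**Theorem 2.** Let $a,b\ge110$. Each of the following holds for some full-support source, some distortion measures satisfying Assumption 1, and some $D_1,D_2>0$.

1. The distortion measures are faithful, and there is a triple $R$ with the following property. For all $d_1,d_2$ satisfying Assumption 2, there is $\varepsilon>0$ such that
$$R\in\mathcal R_N(\mathbf D,\mathbf P)\setminus\operatorname{cl}\mathcal R_{N-1}(\mathbf D,\mathbf P)\qquad\text{for all }\mathbf P\in[0,\varepsilon]^2 .$$
2. The distortion measures are faithful, and there is $\lambda$ with the following property. For all $d_1,d_2$ satisfying Assumption 2, there is $\varepsilon>0$ such that
$$S_{N-3}(\lambda,\mathbf D,\mathbf P)>S_{N-2}(\lambda,\mathbf D,\mathbf P)\qquad\text{for all }\mathbf P\in[0,\varepsilon]^2 .$$
3. $\mathcal R_{ab+4}(\mathbf D,\infty)\not\subseteq\operatorname{cl}\mathcal R_{ab+3}(\mathbf D,\infty)$.
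4. $S_{ab+1}(\lambda,\mathbf D,\infty)>S_{ab+2}(\lambda,\mathbf D,\infty)$ for some $\lambda$.

For $a,b\ge110$, the exact worst-case cardinalities are therefore as follows.

| | Rate region | Weighted sum rates |
|---|---|---|
| With perception | $ab+a+b+2$ | $ab+a+b$ |
| Without perception | $ab+4$ | $ab+2$ |

Section IV proves Theorem 1 and reduces Theorem 2 to a statement about three positive matrices. The Appendix proves that statement.

Three remarks are in order. First, by (1), the region in [6, Theorem 1] should read $\operatorname{cl}\mathcal R_N$. Since $ab+2\le N-3$, part 2 shows that even the closed convex hull of $\mathcal R_{ab+2}(\mathbf D,\mathbf P)$ misses achievable triples.

Second, part 3 shows that the union in [7, Theorem 1] needs two more letters. In that case, taking the closed convex hull would also repair the statement, because $S_{ab+2}=S_\infty$.

Third, the proof gives no numerical value for the rate gap or for $\varepsilon$. The threshold 110 comes from a counting step and has not been optimized. We make no lower-bound claim for smaller alphabets or for Hamming distortion.

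## IV. Proofs of Theorems 1 and 2

Each value of $W$ determines an *atom* $(q,T_1,T_2)$. Here $q$ is the conditional law of $(X,Y)$, and $T_1,T_2$ are the two test channels. Let $r$ and $s$ be the output laws of these channels. The *profile* of the atom is
$$\mathsf f=\big(q,\ (r_i)_{i\ne0},\ (s_j)_{j\ne0},\ \mathsf E\Delta_1,\ \mathsf E\Delta_2,\ I(X;\hat X),\ I(Y;\hat Y)\big)\in\mathbb R^N,$$
with all quantities computed under the atom. The *short profile* omits the last two coordinates.

### 1) Upper Bounds

Take a test distribution, keep its atoms, and vary their weights $p_w\ge0$ while holding $\sum_wp_w\mathsf f_w$ fixed. This preserves the total weight, the source, the output laws, the distortions and the private rates. The feasible weights form a nonempty polytope, and each vertex has at most $N$ nonzero entries. Some vertex minimizes the affine function
$$I(X,Y;W)=H(X,Y)-\sum_wp_wH(q_w).$$
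Hence $\mathcal R_\infty=\mathcal R_N$.

For a weighted sum rate, hold only the mean short profile fixed and minimize the weighted sum. If $\mathbf P=\infty$, delete the $a+b-2$ coordinates $r_i,s_j$. This proves Theorem 1. ∎

### 2) The Key Construction

Let $A\in\mathbb R^{\mathcal X\times\mathcal X}$, $B\in\mathbb R^{\mathcal Y\times\mathcal Y}$ and $C\in\mathbb R^{\mathcal X\times\mathcal Y}$ have positive entries, and let $\alpha\in(0,1)$. For $z=(r,s)\in\Pi$, put
$$u_x=(A_xr)^\alpha,\qquad v_y=(B_ys)^\alpha,\qquad q_{xy}=C_{xy}u_xv_y,\qquad \Phi(z)=\sum_{x,y}q_{xy}.\tag{2}$$
Let $q_X$ and $q_Y$ be the row and column sums of $q$. With $\tilde A_{xi}=A_{xi}\log A_{xi}$, define
$$h_1=\sum_xq_X(x)\frac{\tilde A_xr}{A_xr},\qquad h_3=\sum_xq_X(x)\log (A_xr).$$
Define $h_2$ and $h_4$ in the same way from $B$, $s$ and $q_Y$. Finally, let
$$\begin{aligned}
\mathsf h(z)&=\big((u_xv_y)_{x,y},\ (r_i)_{i\ne0},\ (s_j)_{j\ne0},\ h_1,h_2,h_3,h_4\big),\\
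\mathsf g(z)&=\big((r_i-q_X(i))_{i\ne0},\ (s_j-q_Y(j))_{j\ne0}\big).
\end{aligned}\tag{3}$$

**Proposition 1.** Let $a,b\ge110$ and $m\in\{N,N-2\}$. If $m=N-2$, omit $h_3,h_4$ from $\mathsf h$. There are $\alpha,A,B,C$ as above such that:

- (a) $\Phi\le1$ on $\Pi$, with equality at exactly $m$ points $z_w$;
- (b) the vectors $\mathsf h(z_w)$ form a basis of $\mathbb R^m$;
- (c) $\sum_wp_w\mathsf g(z_w)=0$ for some strictly positive weights $p_w$;
- (d) the identity is the only permutation $\sigma$ maximizing $\sum_x\log A_{x\sigma(x)}$, and the same holds for $B$.

Fix such a choice. For any atom, define
$$\mathcal L=\sum_{x,y}q_{xy}\log\frac{q_{xy}}{C_{xy}}+\alpha\Big(I(X;\hat X)-\mathsf E\log A_{X\hat X}+I(Y;\hat Y)-\mathsf E\log B_{Y\hat Y}\Big).$$

**Lemma 1.** Every atom has $\mathcal L\ge0$. Equality holds for exactly $m$ atoms, one for each $z_w=(r,s)$. That atom has output laws $(r,s)$, has $q$ as in (2), and has channels
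$$T^r(i|x)=\frac{A_{xi}r_i}{A_xr},\qquad T^s(j|y)=\frac{B_{yj}s_j}{B_ys}.$$

*Proof.* Let an atom have output laws $z=(r,s)$, and put $q^z_{xy}=C_{xy}u_xv_y/\Phi(z)$. Expanding the logarithms gives
$$\mathcal L=D(q\|q^z)+\alpha D(T_1\|T^r|q_X)+\alpha D(T_2\|T^s|q_Y)-\log\Phi(z).$$
All four terms are nonnegative. So $\mathcal L\ge0$, and equality forces the stated form.

Conversely, at $z_w$ the derivative $\partial\Phi/\partial r_i$ is constant on the support of $r$. Since $\Phi$ is homogeneous of degree $\alpha$ in $r$, Euler's identity shows that this constant is $\alpha$. Hence
$$\sum_xq_X(x)T^r(i|x)=\frac{r_i}{\alpha}\frac{\partial\Phi}{\partial r_i}=r_i.$$
The same holds for $s$. Thus the stated atom has output laws $z_w$, and $\mathcal L=0$. ∎

We call these $m$ atoms *optimal*. Our distortion measures will have the form
$$\Delta_1(x,i)=-\log A_{xi}+\varphi(x)+\psi(i),\tag{4}$$
and similarly for $\Delta_2$. On an optimal atom,
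$$\mathsf E\Delta_1=-h_1+\varphi\cdot q_X+\psi\cdot r,\qquad I(X;\hat X)=h_1-h_3,\qquad r_0=\sum_{x,y}q_{xy}-\sum_{i\ne0}r_i.$$
So the profile is an invertible linear image of $\mathsf h$. By (b), the profiles of the optimal atoms form a basis. Here and below, "profile" means the short profile when $m=N-2$.

### 3) Lower Bounds with Perception

Give the directed edge $x\to i$, for $i\neq x$, the length $\log(A_{xx}/A_{xi})$. By (d), every cycle has positive length, and this remains true after a small constant is subtracted from each edge. Shortest-path potentials then give a function $\psi$ for which
$$\Delta_1(x,i)=\log(A_{xx}/A_{xi})+\psi(i)-\psi(x)$$
is faithful. Choose $\Delta_2$ likewise.

Normalize the weights in (c), and let $W$ select the optimal atoms with these probabilities. This defines a full-support source $P_{XY}$. By (c), $Q_{\hat X}=P_X$ and $Q_{\hat Y}=P_Y$. Let $R$ and $\mathbf D$ be the resulting rates and distortions. Both distortions are positive, because no coordinate vanishes on a whole basis. Moreover, $R\in\mathcal R_m(\mathbf D,\mathbf P)$ for every $\mathbf P$.

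Consider any test distribution at $\mathbf P=0$, with auxiliary variable $W'$. The mean of $\mathcal L$ over its atoms is
$$I(X,Y;W')+\alpha\big(I(X;\hat X|W')+I(Y;\hat Y|W')+\mathsf E\Delta_1+\mathsf E\Delta_2\big)+\text{const}.\tag{5}$$
The constant depends only on the source and the output laws, which are fixed. For $W$, expression (5) equals zero.

If $m=N$, suppose that $W'$ achieves $R$. If $m=N-2$, suppose that its weighted sum rate for $\lambda=(1,\alpha,\alpha)$ is at most $\lambda\cdot R$. In either case (5) is at most zero. By Lemma 1, it equals zero and every atom of $W'$ is optimal. All the assumed rate and distortion inequalities are then equalities, so $W'$ and $W$ have the same mean profile. Since the profiles form a basis, $W'$ uses all $m$ optimal atoms.

It remains to pass to small $\mathbf P$. The convex function $d_1(P_X,\cdot)$ is finite, and hence continuous, near $P_X$. It has a positive minimum on each small sphere around $P_X$, and by convexity it is at least that large outside the sphere. Thus $d_1(P_X,Q)\to0$ implies $Q\to P_X$, and likewise for $d_2$.

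If part 1 or part 2 failed along a sequence $\mathbf P\to0$, test distributions with $m-1$ letters would meet the rate target up to $o(1)$. A subsequential limit would meet it at $\mathbf P=0$, which we have just excluded. This proves parts 1 and 2.

### 4) Lower Bounds without Perception

In (4), take $\psi=0$ and $\varphi(x)=\max_i\log A_{xi}$, and do the same for $\Delta_2$. Assumption 1 holds, and the constant in (5) now depends only on the source.

Delete the coordinates $r_i,s_j$ from the profiles. The reduced profiles of the optimal atoms span $\mathbb R^{m'}$, where $m'=m-(a+b-2)$ equals $ab+4$ or $ab+2$. Their positive combinations fill an open cone. Choose a combination that lies outside the span of every $m'-1$ of them. Normalize its weights, and use them to define $P_{XY}$, $R$ and $\mathbf D$.

The argument after (5) shows that any competitor uses only optimal atoms and has the same mean reduced profile. It therefore needs at least $m'$ letters. Compactness handles the closure and the infimum. This proves parts 3 and 4. ∎

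## V. Conclusion

For source alphabets with at least 110 letters, we found the exact worst-case size of the auxiliary alphabet in the lossy Gray-Wyner problem, with and without per-symbol perception constraints. Every equation counted in Theorem 1 costs one letter, including each coordinate of the two output laws. It remains to settle small alphabets and to bound the rate lost by using too few letters.

## Appendix: Proof of Proposition 1

Step 1 collects two tools. Steps 2 and 3 build a quadratic function with exactly $m$ zeros, and Step 4 makes it the leading term of $1-\Phi$. Step 5 writes conditions (a) and (c) as equations, in a relaxed form where each zero has its own parameters. Step 6 proves (b) for the relaxed system, and Step 7 removes the relaxation.

### 1) Two Auxiliary Lemmas

If $z=(r,s)$ has supports $I$ and $J$, its *face* is $\mathcal P(I)\times\mathcal P(J)$. We call $z$ *nondegenerate* for a function $F$ if three conditions hold:

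- the gradient of $F$ along the face vanishes;
- the Hessian of $F$ along the face is positive definite;
- moving mass to any letter outside the supports gives a strictly positive derivative.

**Lemma 2.** Let $F_\tau(z)$ be analytic in $(\tau,z)$, for $z$ in a product of two simplices. Suppose that $F_0\ge0$ has finitely many zeros $z_w$, all nondegenerate. Let $o_w(z)$ be the total mass of $z$ outside the supports of $z_w$. There are $c_0>0$ and disjoint neighborhoods $\mathcal O_w$ of the zeros such that, for all small $\tau$:

- (i) $F_\tau\ge c_0$ outside $\bigcup_w\mathcal O_w$.
- (ii) The restriction of $F_\tau$ to the face of $z_w$ has a unique critical point $z_w(\tau)$ in $\mathcal O_w$. This point is nondegenerate and analytic in $\tau$, and every other $z\in\mathcal O_w$ satisfies $F_\tau(z)>F_\tau(z_w(\tau))+c_0\,o_w(z)$.

*Proof.* The implicit function theorem gives $z_w(\tau)$. Near $z_w$, uniformly for small $\tau$, the function is strictly convex along the face. Also, moving outside mass into the supports lowers it at a rate bounded away from zero. These two facts give (ii), and compactness gives (i). ∎

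**Lemma 3.** Let $l_1,\dots,l_d$ be nonconstant, pairwise nonproportional affine functions, positive on a connected open set, and let $\alpha$ be irrational. Let $\mathcal A$ be the ring generated by the rational functions and the functions $\log l_j$.

- (i) If a finite sum $\sum_{n\in\mathbb Z^d}f_n\prod_jl_j^{\alpha n_j}$ with $f_n\in\mathcal A$ vanishes identically, then every $f_n$ does.
- (ii) If $f_0+\sum_jf_j\log l_j$ vanishes identically and all $f_j$ are rational, then every $f_j$ vanishes.

*Proof.* Let $\mathsf T_j$ be analytic continuation along a complex loop that winds once around $\{l_j=0\}$ and has winding number zero around the other hyperplanes. It fixes rational functions, adds $2\pi\mathrm i$ to $\log l_j$, and fixes the other logarithms. These operators commute on the functions considered.

The $n$th term in (i) is annihilated by a power of $\mathsf T_j-e^{2\pi\mathrm i\alpha n_j}$, for each $j$. Since $\alpha$ is irrational, different terms lie in different joint generalized eigenspaces. Hence each term vanishes. For (ii), apply $\mathsf T_j-1$. ∎

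### 2) A Quadratic Function with $m$ Zeros

Write $\mathcal X=\mathcal X_0\sqcup\mathcal K$ and $\mathcal Y=\mathcal Y_0\sqcup\mathcal K$, where $\mathcal K$ indexes 14 *rare* letters in each alphabet. Split $a-17=n_1+n_2$ and $b-17=n_3+n_4$ as evenly as possible. Each group $g\in[4]$ has *label* letters $(g,i)$, for $i\in[n_g]$, and one *copy* letter.

- The set $\mathcal X_0$ consists of $0$, the labels of groups 1 and 2, and the copy letters of groups 3 and 4.
- The set $\mathcal Y_0$ consists of $0$, the labels of groups 3 and 4, and the copy letters of groups 1 and 2.

On $\mathcal P(\mathcal X_0)\times\mathcal P(\mathcal Y_0)$, let $\pi_{gi}$ and $\nu_g$ be $a+b$ times the probabilities of the label and copy letters. Consider
$$\sum_g\sum_{i<j}\big((i-j)^2-\tfrac12\big)\pi_{gi}\pi_{gj}
+\Lambda\sum_g\Big[\Big(\sum_i\pi_{gi}-1\Big)^2+\Big(\nu_g-\sum_ii\,\pi_{gi}\Big)^2\Big]
+\Big(\sum_g\pi_{g1}-2\Big)^2.\tag{6}$$

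*Convexity.* With $\sigma_k=\sum_ii^k\pi_{gi}$, the contribution of group $g$ to the first sum is
$$\sigma_0\sigma_2-\sigma_1^2-\tfrac14\sigma_0^2+\tfrac14\sum_i\pi_{gi}^2 .$$
Fix $s$. The quadratic part of the $\Lambda$ term in $r$ is positive semidefinite. On its kernel, $\nu_3=\nu_4=0$, and $\sigma_0=\sigma_1=0$ for groups 1 and 2. The remaining quadratic part is therefore positive definite on that kernel. So for large $\Lambda$, function (6) is strictly convex in $r$. By symmetry, it is also strictly convex in $s$. Fix such a $\Lambda$.

*Zeros.* Every term of (6) is nonnegative. At a zero, each group selects one label $i_g$, with $\pi_{gi_g}=1$ and $\nu_g=i_g$, and exactly two of the $i_g$ equal 1. Both letters $0$ then have positive probability.

Thus the zeros correspond to pairs $w=\{(g,i),(g',j)\}$ with $g\ne g'$ and $i,j\ne1$. The monomial $\chi_w=\pi_{gi}\pi_{g'j}$ equals 1 at the zero $w$ and vanishes at all other zeros. We keep the following pairs and call them *states*:

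- all $(a-19)(b-19)$ *crossing* pairs, which have one label in each alphabet;
- $20a-179$ pairs from groups 1 and 2;
- $20b-180$ pairs from groups 3 and 4, or two fewer if $m=N-2$.

Enough pairs exist, since $\lfloor(a-19)^2/4\rfloor\ge20a-179$ for $a\ge110$, and likewise for $b$. The total is $m$.

Add to (6) a positive multiple of $\sum\chi_w$ over the discarded pairs, small enough to preserve both convexity properties. The resulting function $E^{(0)}\ge0$ vanishes exactly at the states.

*Nondegeneracy.* At a state, the squares have zero gradient, and the derivative in any absent $\pi_{gj}$ is at least $1/2$. On its face, all the product terms vanish. The eight squares multiplied by $\Lambda$ are positive definite in the eight coordinates $\pi_{gi_g},\nu_g$. So every zero is nondegenerate.

The supports $I_w,J_w$ of a state have five letters each, and include $0$ and the copy letters. Each of $r$ and $s$ alone determines the state. We also need the following matching property.

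**(M)** The letters of $\mathcal X_0\sqcup\mathcal Y_0$ can be assigned distinct crossing states whose supports contain them.

To see this, view the crossing states as the edges of a complete bipartite graph on the labels other than 1. This graph is connected and contains a cycle, so its vertices can be assigned distinct incident edges. Each of the ten remaining letters lies in more than $a+b$ crossing states, so these letters can be assigned greedily.

### 3) Attaching the Rare Letters

Choose distinct states $w(k)$ from groups 1 and 2, and distinct states $w'(k)$ from groups 3 and 4, for $k\in\mathcal K$. Call these 28 states *special* and the others *ordinary*.

Apply Lemma 2 to $E^{(0)}+\sum_w\tau_w\chi_w$. At $\tau=0$, the Jacobian of the $m$ local minimum values is the identity. Hence, for small $\delta>0$, some small $\tau$ makes these values $\delta$ at the special states and $0$ at the ordinary ones. Call this function $E^{(1)}$, and denote its local minimizers by $\bar z_w=(\bar r_w,\bar s_w)$.

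Define linear maps $\Theta,\Theta'$ that fix the point masses on $\mathcal X_0$ and $\mathcal Y_0$, respectively, and satisfy $\Theta e_k=\bar r_{w(k)}$ and $\Theta'e_k=\bar s_{w'(k)}$. On $\Pi$, put
$$E(r,s)=E^{(1)}(\Theta r,\Theta's)-\delta\sum_{k\in\mathcal K}(r_k+s_k).$$

We now find the zeros of $E$. Let $\bar z=(\Theta r,\Theta's)$. If $\bar z$ lies in no $\mathcal O_w$, then $E\ge c_0-2\delta>0$.

Suppose instead that $\bar z\in\mathcal O_w$. Only the state $w(k)$ has both defining labels of $w(k)$ in its support. So $\bar r_{w(k)}$ has mass at least $c_1>0$ outside $I_w$ unless $w=w(k)$, where $c_1$ does not depend on the small $\delta$. The same holds for $\bar s_{w'(k)}$ and $J_w$.

Let $\rho$ be the mass on the rare letter attached to $w$ if $w$ is special, and let $\rho=1$ otherwise. The mass on all other rare letters is at most $o_w(\bar z)/c_1$. For $\delta\le c_0c_1/2$, Lemma 2 gives
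$$E(r,s)\ge\delta(1-\rho)+\tfrac{c_0}{2}\,o_w(\bar z),\tag{7}$$
with strict inequality unless $\bar z=\bar z_w$. Hence $E\ge0$, and its zeros are exactly
$$z_w^0=\bar z_w\ \ (w\text{ ordinary}),\qquad z^0_{w(k)}=(e_k,\bar s_{w(k)}),\qquad z^0_{w'(k)}=(\bar r_{w'(k)},e_k).$$

These zeros are nondegenerate. Inequality (7) gives linear growth away from each face, and on each face $E$ is a restriction of $E^{(1)}$ minus a constant. Write $z_w^0=(r_w^0,s_w^0)$. For small $\delta$, the $r_w^0$ are distinct, and so are the $s_w^0$.

Fix such a $\delta$, and put $E_\theta=E+\sum_w\theta_w\chi_w(\Theta r,\Theta's)$. The matrix
$$\big(\partial E_\theta(z^0_w)/\partial\theta_{w'}\big)_{w,w'}\tag{8}$$
is close to the identity, so it is invertible.

### 4) Choice of the Matrices

Let $\xi$ be the orthogonal projection of $\Theta r$ onto the space $\mathcal T$ of zero-sum vectors in $\mathbb R^{\mathcal X_0}$. Primes denote the corresponding objects for $\mathcal Y$. On $\Pi$,
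$$E_\theta=\tfrac12\xi^{\mathsf T}U\xi+\tfrac12\xi'^{\mathsf T}U'\xi'-\xi^{\mathsf T}M\xi'+\beta\cdot r+\beta'\cdot s.$$
The coefficients are affine in $\theta$. For small $\theta$, the operators $U,U'$ are positive definite on $\mathcal T,\mathcal T'$.

Let $(\gamma^0,\gamma'^0)$ be the average of the ordinary zeros. By (M), it has full support on $\mathcal X_0$ and $\mathcal Y_0$. For $\gamma\in\mathcal P(\mathcal X_0)$ near $\gamma^0$, put
$$\Sigma=\operatorname{diag}(\gamma)-\gamma\gamma^{\mathsf T},\qquad G=\Sigma^{-1/2}OU^{1/2},\qquad \ell(r)=G\xi-(\gamma\cdot G\xi)\mathbf 1.$$
The operators act on $\mathcal T$, and $O$ is a fixed orthogonal operator. Then $\sum_x\gamma_x\ell_x=0$ and $\sum_x\gamma_x\ell_x^2=\xi^{\mathsf T}U\xi$.

We choose $O$ at $\theta=0$ and $\gamma=\gamma^0$. The equation $G^{\mathsf T}\Sigma G=U$ has the symmetric positive definite solution $\Sigma^{-1/2}(\Sigma^{1/2}U\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$, which corresponds to some $O$. For this solution and every permutation $\sigma\ne\mathrm{id}$ of $\mathcal X_0$,
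$$\sum_x\big(\ell_x(e_x)-\ell_x(e_{\sigma(x)})\big)>0,\tag{9}$$
because the sum equals $\frac12\sum_x(e_x-e_{\sigma(x)})^{\mathsf T}G(e_x-e_{\sigma(x)})$.

Let $\star$ be a copy letter in $\mathcal X_0$. As $O$ varies, the direction of $G(e_\star-e_0)$ sweeps an open set. A small rotation therefore preserves (9) and ensures that
$$\text{the entries of }\ell(e_\star)-\ell(e_0)\text{ are distinct and nonzero.}\tag{10}$$
Choose $O'$ in the same way.

Let $\Gamma=G^{-\mathsf T}MG'^{-1}$, regarded as a matrix with zero row and column sums. Then $\ell^{\mathsf T}\Gamma\ell'=\xi^{\mathsf T}M\xi'$. For $x\in\mathcal X_0$, $y\in\mathcal Y_0$, $i\in\mathcal X$, $j\in\mathcal Y$ and small $t$, set
$$\begin{gathered}
A_{xi}=1+t\ell_x(e_i)-(1-\alpha)t^2\beta_i,\qquad B_{yj}=1+t\ell'_y(e_j)-(1-\alpha)t^2\beta'_j,\\
C_{xy}=\gamma_x\gamma'_y+\frac{1-\alpha}{\alpha}\Gamma_{xy}.
\end{gathered}$$
Fix an **irrational** $\alpha<1$ so close to 1 that these entries of $C$ are positive near $(\theta,\gamma,\gamma')=(0,\gamma^0,\gamma'^0)$. On $\Pi$,
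$$u_x=1+\alpha t\ell_x-\alpha(1-\alpha)t^2\big(\beta\cdot r+\tfrac12\ell_x^2\big)+O(t^3).$$
This block of $C$ has marginals $\gamma$ and $\gamma'$, so
$$\sum_{x\in\mathcal X_0,\,y\in\mathcal Y_0}C_{xy}u_xv_y=1-\alpha(1-\alpha)t^2E_\theta+O(t^3).\tag{11}$$

For now, the *rare rows* $A_k,B_k$ are arbitrary positive vectors. For $k\in\mathcal K$, we insert real scale factors into (2):
$$u_k=\eta_k(A_kr)^\alpha,\qquad v_k=\eta'_k(B_ks)^\alpha .$$
We set $C_{kk}=t^2$, and set all other entries of $C$ in rare rows or columns to zero. Step 7 will absorb the scale factors and fill these zeros.

By (11), the function $F=(1-\Phi)/t^2$ extends analytically to $t=0$. The rare letters contribute to it the term
$$-\sum_kc_k\phi_k,\qquad\text{where } c_k=\eta_k\eta'_k\text{ and }\phi_k=(A_kr)^\alpha(B_ks)^\alpha .$$
At $t=0$ and $c=0$, we have $F=\alpha(1-\alpha)E_\theta$.

### 5) A Relaxed System

Give each state $w$ its own factors $\eta_{wk},\eta'_{wk}$. Write $F_w,\mathsf g_w,\mathsf h_w$ for the resulting functions. With $z_w$ in the face of $z_w^0$, and gradients taken along that face, consider the equations
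$$F_w(z_w)=0,\qquad \nabla F_w(z_w)=0\qquad\text{for all }w,\tag{12}$$
$$\sum_wp_w\,\mathsf g_w(z_w)=0.\tag{13}$$

The free variables are $t$, $\eta$, $\eta'$ and the ordinary weights $p_w=1+\varpi_w$. The unknowns are the points $z_w$, the parameters $\theta,\gamma,\gamma'$, and the special weights. The *base point* is the solution
$$t=0,\quad \eta=\eta'=0,\quad\varpi=0,\quad z_w=z^0_w,\quad\theta=0,\quad(\gamma,\gamma')=(\gamma^0,\gamma'^0),$$
with all special weights zero.

The Jacobian in the unknowns is invertible there. At $t=0$, the equations (12) involve neither $\gamma,\gamma'$ nor the weights. Their Jacobian in $(z,\theta)$ is invertible by nondegeneracy and (8). Also, at $t=0$, equation (13) reads
$$\sum_wp_w(r_w-\gamma,\ s_w-\gamma')=0,$$
with the two coordinates $0$ omitted. Its rare coordinates are the special weights. Its other coordinates have an invertible derivative in $(\gamma,\gamma')$. So the full Jacobian is block triangular with invertible blocks.

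The equations depend on $\eta,\eta'$ only through $c_{wk}=\eta_{wk}\eta'_{wk}$. The implicit function theorem therefore gives a locally unique analytic solution on a connected open set
$$\Omega=\{|t|,\ |\varpi_w|,\ |\eta_{wk}\eta'_{wk}|<\varepsilon_0\text{ for all }w,k\}.$$
Let $\Psi=\det\big(\mathsf h_w(z_w)\big)_w$, evaluated at this solution.

### 6) Independence in the Relaxed System

We show that $\Psi\not\equiv0$ for one choice of the rare rows.

**Choice of rows.** Split $\mathcal K$ into sets $\mathcal K_1,\mathcal K_2$ of size seven. Put $B_k=\mathbf 1$ for $k\in\mathcal K_1$ and $A_k=\mathbf 1$ for $k\in\mathcal K_2$. For a five-letter set $I$, call $\omega\in\mathbb R^{\mathcal K_1}$ a *dependency* if $\sum_k\omega_kA_k=0$ on $I$. We choose positive rows $A_k$, $k\in\mathcal K_1$, so that the following hold on every such $I$.

- **(G1)** No row is constant, and any five rows are linearly independent.
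- **(G2)** If $\sum_k\omega_k(\mu_kA_k+\kappa\tilde A_k)=0$ for every dependency $\omega$, then $\kappa=0$ and all $\mu_k$ are equal.

Generic rows satisfy (G1). For (G2), take the two dependencies that Cramer's rule gives for rows $\{1,\dots,5,6\}$ and $\{1,\dots,5,7\}$. They yield a linear system in $(\mu,\kappa)\in\mathbb R^8$. Constant $\mu$ with $\kappa=0$ always solves it, so it suffices that the rank be seven.

The coefficients of this system are analytic for positive rows and continuous for nonnegative rows. Take the rows $e_1,\dots,e_5,\mathbf 1,(1,2,3,4,5)$. The first dependency forces $\mu_1=\dots=\mu_6$. The second forces $\mu_7-\mu_6+\kappa\log i=0$ for all $i\in[5]$. So the rank is seven at this point, and hence at generic positive rows.

Choose $B_k$, $k\in\mathcal K_2$, in the same way.

**Moving one state.** Let $w$ be ordinary, and let $z$ be in the relative interior of its face. For $k\in\mathcal K_1$, we have $\phi_k=(A_kr)^\alpha$ on $\Pi$. By (G1) and Euler's identity, combinations of these functions attain any value and any $r$-gradient along the face at $z$. The functions indexed by $\mathcal K_2$ attain any value and any $s$-gradient.

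Thus the nine equations (12) for $w$ form a linear system of rank nine in $(c_{wk})_k$. In particular, they can be solved at every such $z$.

Fix a small $t\ne0$, and fix $(\theta,\gamma,\gamma')$ near their base values. Let $\mathcal H_w$ be the set of $(z,\eta_w,\eta'_w)$ that solve these nine equations, with $z$ in the relative interior of the face and $\eta'_w>0$. It is an affine bundle over that interior, times a positive orthant. Hence it is a connected analytic manifold.

**Lemma 4.** The values of $\mathsf h_w$ on $\mathcal H_w$ span the whole coordinate subspace given by $r_i=0$ for $i\notin I_w$ and $s_j=0$ for $j\notin J_w$.

*Proof.* Suppose that
$$\Xi=\sum_{x,y}\mu_{xy}u_xv_y+\varrho(r,s)+\sum_{i=1}^4\kappa_ih_i$$
vanishes on $\mathcal H_w$. Here $\varrho$ is linear in the coordinates indexed by $I_w\setminus\{0\}$ and $J_w\setminus\{0\}$. We must show that all coefficients vanish.

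For $x\in\mathcal X_0$, we have
$$A_{x\star}/A_{x0}=1+t\big(\ell_x(e_\star)-\ell_x(e_0)\big)+O(t^2).$$
By (10), the functions $A_xr$ are nonconstant and pairwise nonproportional on the face. The same holds for the functions $B_ys$, $y\in\mathcal Y_0$. So Lemma 3 applies to all of them together.

*Off-diagonal rare coefficients.* The scaling $(u_k,v_k)\mapsto(e^{\tau_k}u_k,e^{-\tau_k}v_k)$ preserves $\mathcal H_w$ and $q$. Comparing exponentials in $\Xi$ shows that
$$u_k\sum_{y\in\mathcal Y_0}\mu_{ky}v_y,\qquad v_k\sum_{x\in\mathcal X_0}\mu_{xk}u_x,\qquad \mu_{kk'}u_kv_{k'}\quad(k\ne k')$$
vanish separately.

At fixed $z$, we may also add $\omega_kA_kr$ to $q_{kk}$, for $k\in\mathcal K_1$ and any dependency $\omega$ on $I_w$. This changes neither the value of $\Phi$ nor its gradient along the face, so it preserves $\mathcal H_w$. Similar moves exist for $\mathcal K_2$. By (G1), each rare index occurs in some dependency, so we can make every $u_k$ nonzero. Lemma 3(i) now shows that all the displayed coefficients vanish.

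*Diagonal rare coefficients.* Put $\mu_k=\mu_{kk}/t^2$. At fixed $z$, the function $\Xi$ is now affine in $(q_{kk})_k$. For $k\in\mathcal K_1$, we have $\tilde B_k=0$ and $\log(B_ks)=0$. The move above therefore gives
$$\sum_{k\in\mathcal K_1}\omega_k\Big(\mu_kA_kr+\kappa_1\tilde A_kr+\kappa_3\,(A_kr)\log(A_kr)\Big)=0$$
throughout the face. Lemma 3(ii) gives $\kappa_3=0$. Then (G2) gives $\kappa_1=0$ and shows that $\mu_k$ is constant on $\mathcal K_1$. By symmetry, $\kappa_2=\kappa_4=0$ and $\mu_k$ is constant on $\mathcal K_2$.

Each half of $\mathcal K$ has a combination of the $\phi_k$ with value 1 and zero gradient along the face at $z$. Adding one combination to $\Phi$ and subtracting the other preserves (12). It changes $\Xi$ by the difference of the two constants. Hence all $\mu_k$ equal one number $\mu$.

*Remaining coefficients.* Since $\Phi=1$ on $\mathcal H_w$, we are left with
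$$\sum_{x\in\mathcal X_0,\,y\in\mathcal Y_0}(\mu_{xy}-\mu C_{xy})u_xv_y+\mu+\varrho(r,s)=0$$
throughout the face. By Lemma 3(i), $\mu_{xy}=\mu C_{xy}$ and $\mu+\varrho\equiv0$. Evaluating at $(e_0,e_0)$ gives $\mu=0$, and all coefficients vanish. ∎

**A nonzero determinant.** Hold the special states fixed, and let each ordinary state vary in its $\mathcal H_w$. The 28 coordinates $r_k,s_k$ vanish on the ordinary states and form an identity matrix on the special ones.

By (M) and Lemma 4, each remaining coordinate vector can be assigned to a different ordinary state whose span contains it. The determinant is multilinear, so it is not identically zero on $\prod_w\mathcal H_w$. By analyticity, it is nonzero on a dense subset.

**Keeping equation (13).** Start at $t=0$ and $\theta=0$. By (M), the points $(e_0,e_0)$, $(e_i,e_0)$ and $(e_0,e_j)$, for nonzero $i\in\mathcal X_0$ and $j\in\mathcal Y_0$, lie in the faces of distinct ordinary states. These points are affinely independent, and affine independence is the nonvanishing of a polynomial. So arbitrarily small moves within the faces make the ordinary $z_w$ affinely span $\mathcal P(\mathcal X_0)\times\mathcal P(\mathcal Y_0)$.

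Solve (12) at these points with small $c_{wk}$ and $\eta'=\mathbf 1$. Leave the special states at $z_w^0$, with $c_w=0$ and weight zero. Give each ordinary state weight one, and let $(\gamma,\gamma')$ be the average of the ordinary $z_w$. This solves (12) and (13). The vectors $\mathsf g_w$, including the special ones, now span $\mathbb R^{a+b-2}$.

Follow the implicit solution to a small $t>0$. The $\mathsf g_w$ still span. Freeze $t,\theta,\gamma,\gamma'$, and move the ordinary states slightly in $\prod_w\mathcal H_w$ to make the determinant nonzero. Because the $\mathsf g_w$ span, a small change of weights restores (13). By local uniqueness, the result is the implicit solution at a point of $\Omega$. Thus $\Psi\not\equiv0$.

### 7) Removal of the Relaxation

Now treat the rare rows as variables, and expand $\Psi$ at the base point in powers of $(t,\varpi,\eta,\eta')$. Let $\mathcal A$ be the ring of Lemma 3 for the linear forms
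$$A_{ki},\qquad B_{kj},\qquad A_kr_w^0,\qquad B_ks^0_w,$$
each listed once. Change variables to $\zeta_{wk}=\eta_{wk}(A_kr_w^0)^\alpha$ and $\zeta'_{wk}=\eta'_{wk}(B_ks^0_w)^\alpha$. The rare rows then enter (12), (13) and $\mathsf h_w$ only through
$$\Big(\frac{A_kr}{A_kr^0_w}\Big)^{\alpha},\qquad \log(A_kr),\qquad\frac{\tilde A_kr}{A_kr},$$
their derivatives, and their analogues for $B$. All Taylor coefficients of these functions at $z^0_w$ lie in $\mathcal A$.

The base point and the Jacobian of Step 5 do not depend on the rare rows. The Taylor coefficients of an implicit solution are polynomials in those of the equations and in the entries of the inverse Jacobian. Hence, in the new variables, every coefficient of $\Psi$ lies in $\mathcal A$.

In the original variables, the coefficient of $t^i\varpi^j\prod_{w,k}\eta_{wk}^{n_{wk}}(\eta'_{wk})^{n'_{wk}}$ therefore has the form
$$f_{i,j,n,n'}\prod_{w,k}(A_kr^0_w)^{\alpha n_{wk}}(B_ks_w^0)^{\alpha n'_{wk}},\qquad f_{i,j,n,n'}\in\mathcal A.\tag{14}$$
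By Step 6 and the connectedness of $\Omega$, some $f_{i,j,n,n'}$ is not identically zero.

Set every $\eta_{wk}$ and $\eta'_{wk}$ equal to a single number $\eta$. Each coefficient of the resulting series in $(t,\varpi,\eta)$ is a finite sum of terms (14) with distinct $(n,n')$. The $r_w^0$ are distinct probability vectors, and so are the $s^0_w$. Hence the forms in (14) are pairwise nonproportional, and by Lemma 3(i) these terms cannot cancel.

So some coefficient is a nonzero analytic function of the rare rows. Fix rare rows at which it is nonzero, chosen within the open set
$$A_{kk}>2A_{ki},\qquad B_{kk}>2B_{kj}\qquad(i,j\ne k).\tag{15}$$
There are then arbitrarily small $t>0$, $\eta>0$ and $\varpi$ with $\Psi\ne0$. All states now share one function $\Phi$.

The ordinary weights are near 1. The rare coordinates of (13) give
$$p_{w(k)}=p_{w'(k)}=t^2\eta^2\sum_wp_w\phi_k(z_w).$$
The last sum is positive near the base point, so the special weights are positive too.

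Finally, replace the zero entries of $C$ by $t^2\epsilon$, treating $\epsilon$ as one more free variable in the implicit function theorem. For small $\epsilon>0$, the determinant stays nonzero and the weights stay positive. Absorb the factors $\eta$ into $C$. This leaves $q$ unchanged and only rescales coordinates of $\mathsf h$. The matrices $A,B,C$ are now positive, and (b) and (c) hold.

The function $F$ is a small analytic perturbation of $\alpha(1-\alpha)E$. By Lemma 2 and (12), it is nonnegative and vanishes exactly at the $m$ points $z_w$. This is (a).

For (d), note that $\log A_{xi}=t\ell_x(e_i)+O(t^2)$ for $x\in\mathcal X_0$. By (15), a permutation that moves a rare letter loses at least $\log2-O(t)$ against the identity. By (9), any other nonidentity permutation loses a positive multiple of $t$, up to $O(t^2)$. The same argument applies to $B$. So (d) holds for small $t$, and Proposition 1 is proved. ∎
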